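# Tight Convergence Rates Between the Iterates of the Difference-of-Convex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight rates known for the difference-of-convex algorithm (DCA) on nonconvex objectives describe its best iterate. We ask how much smaller a gradient mapping can be found with a few extra queries, called probes, once the run is over. When both functions are convex, with moduli $\mu_1$ and $\mu_2$, we give the exact answer. Each probe halves the gap between the best-iterate coefficient and $2\max\{\mu_1,\mu_2\}$, one random probe closes the gap in expectation, and no rule does better. When the second function is weakly convex, we show that this coefficient is unattainable, and we prove rates that persist at the boundary where the iterates may cycle. For proximal gradient descent, $O(\log N)$ ordinary steps can replace the probes. As a result, the leading constant in $\|\nabla F\|^2\le cL\Delta/N$ for smooth nonconvex minimization drops from $3\sqrt3/4$ to any $c>3/4$.

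## 1 Introduction

Consider the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f_1(x)-f_2(x),\qquad f_i\in\mathcal F_{\mu_i,L_i},$$
where $\mathcal F_{\mu,L}$ contains the proper lower semicontinuous functions with curvature in $[\mu,L]$. A run of DCA [8] computes, for $k=0,\dots,N$,
$$g^k\in\partial f_2(x^k),\qquad x^{k+1}\in\operatorname*{argmin}_w\{f_1(w)-\langle g^k,w\rangle\}.$$
Extending [2], Rotaru, Patrinos and Glineur [10] proved that, for $\mu_1+\mu_2>0$,
$$\tfrac12\min_{0\le k\le N}\|x^k-x^{k+1}\|^2\le\frac{F(x^0)-F(x^{N+1})}{\mu_1+\mu_2+pN}.\tag{1}$$
Three of their six coefficients $p$ are tight for every $N$, all for nonconvex-nonconcave objectives:
$$p_1=\mu_1+\mu_2+\tfrac{(\mu_1-\mu_2)^2}{L_2-\mu_2},\quad p_2=\mu_1+\mu_2+\tfrac{(\mu_1-\mu_2)^2}{L_1-\mu_1},\quad p_3=\tfrac{(\mu_1+\mu_2)(L_2+\mu_1)}{L_2+\mu_2}.$$

In the one-dimensional worst cases for $p_1$ and $p_2$, the gradient mapping has the same size at every iterate and dips in between. DCA therefore steps over better points than the one it returns. This suggests a question: *does every slow run hide such points, and exactly how much can $j$ extra queries recover?*

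Post-processing of gradient descent (GD) has been studied for convex objectives [7, 12]. Our main tool is a curve through the iterates, modelled on De Giorgi's variational interpolation of the proximal point method [3, Chapter 3]. Related curves give tight linear rates under the Polyak–Łojasiewicz inequality [4, 5]. The closest of these works is that of Cortild and Ketels [5], who show that this inequality can replace strong convexity at no cost for several ranges of stepsizes. Their treatment of long GD steps contains the counterpart of our coefficient $2\mu_1+\mu_2$. In [4, 5] the curve is a proof device under a global growth assumption, whereas we assume no growth and search the curve. Sampling or bisecting a step with small decrease is familiar from nonsmooth optimization [6, 13].

*Contributions.* Theorem 1 gives rates for DCA followed by probing. Theorem 2 shows that they are exactly optimal when $f_2$ is convex, for every $N$ and every number of probes. Theorem 3 gives lower bounds for weakly convex $f_2$, which are exact for GD when $\mu_1+\mu_2=0$. We do not determine the exact coefficient for $-\mu_1<\mu_2<0$. Section 4 implements the probes by ordinary steps and applies the results to proximal gradient descent (PGD).

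*Setup and assumptions.* For $f\in\mathcal F_{\mu,L}$ we set $\partial f(x):=\partial(f-\frac\mu2\|\cdot\|^2)(x)+\mu x$. For $g_a\in\partial f(a)$ and $g_b\in\partial f(b)$, the interpolation inequality [9, 11] states
$$f(b)-f(a)-\langle g_a,b-a\rangle\ge\tfrac\mu2\|b-a\|^2+\tfrac{\|g_b-g_a-\mu(b-a)\|^2}{2(L-\mu)}.\tag{2}$$
The last term is zero if $L=\infty$.

**Assumption 1.** The curvatures satisfy $\mu_1\ge0$, $\mu_1+\mu_2\ge0$ and $0<\max\{\mu_1,\mu_2\}<\min\{L_1,L_2\}\le\infty$. The function $f_2$ is real-valued, $F_{lo}:=\inf F$ is finite, and the run exists, with $x^0\in\operatorname{dom}f_1$ and $N\ge1$.

We write $\Delta x^k:=x^k-x^{k+1}$ and $\Delta F(x^k):=F(x^k)-F(x^{k+1})$. The *GD case* is $f_1=\frac{\mu_1}2\|\cdot\|^2$ with $L_2<\infty$. There DCA is GD on $F$ with stepsize $1/\mu_1$.

A *pair* is a couple $(x,z)$ with a subgradient $g\in\partial f_2(x)\cap\partial f_1(z)$. In other words, it is a DCA step from $x$ to $z$. Its gradient mapping is $r:=x-z$.

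A *probe at* $(u,t)\in\mathbb R^d\times\mathbb R$ returns a pair with
$$tx+(1-t)z=u,$$
if one exists, together with $g$, $f_2(x)$ and $f_1(z)$. Any valid answer may be returned. A probe with $t=1$ is an ordinary DCA step from $u$. Each probe made by our algorithm is one strongly convex subproblem.

A *rule* reads the data $x^k,g^k,f_1(x^k),f_2(x^k)$ of the run, makes finitely many adaptive and possibly random probes, and returns a pair it has seen. Proposing a new point thus costs one probe. We denote the gradient mapping of the output by $\hat r$.

## 2 Sublinear rates after probing

For a pair at $(u,t)$, define
$$\Psi_t:=f_1(z)-f_2(x)+\frac{f_1(u)-f_1(z)}{t},$$
where the quotient means $\langle g,r\rangle$ if $t=0$.

> **Algorithm 1: Probing a DCA run, for $\mu_1\ge\mu_2$**
>
> 1. Choose $k\in\{0,\dots,N-1\}$ minimizing $\Delta F(x^k)$.
> 2. Set $\alpha=0$ if $\mu_2\ge0$, and $\alpha=\frac{-\mu_2}{\mu_1-\mu_2}$ otherwise. Set $\beta=1+\frac{\alpha\mu_1}{L_2}$ in the GD case, and $\beta=1$ otherwise. Let $u=\alpha x^k+(1-\alpha)x^{k+1}$.
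> 3. Use one of two searches.
>    - *Random:* probe at $(u,t)$ with $t$ uniform in $[\alpha,\beta]$.
>    - *Bisection, if $\mu_2\ge0$:* start from $[0,1]$, whose endpoint pairs are $(x^k,x^{k+1})$ and $(x^{k+1},x^{k+2})$. Repeat $j$ times: probe at $(u,t)$ with $t$ the midpoint, and keep the half on which $\Psi$ decreases less.
> 4. Return the pair with the smallest $\|r\|$ among the run and the probes.

If $\mu_2>\mu_1$, we use the time-reversal symmetry noted in [10]. The sequence $x^{N+1},\dots,x^0$ is a DCA run for $f_2-f_1$, and we apply Algorithm 1 to it. Accordingly, let $\Delta_N:=F(x^0)-F(x^N)$ if $\mu_1\ge\mu_2$, and $\Delta_N:=F(x^1)-F(x^{N+1})$ otherwise.

**Theorem 1.** *Under Assumption 1, with $p$ and $q$ as in Table 1, one random probe gives*
$$\tfrac12\,\mathbb E\|\hat r\|^2\le\frac{\Delta_N}{qN}.\tag{3}$$
*If $\mu_2\ge0$, bisection with $j\ge0$ probes gives*
$$\tfrac12\|\hat r\|^2\le\frac{\Delta_N}{q_jN},\qquad q_j:=q-2^{-j}(q-p).\tag{4}$$

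**Table 1.** Coefficients before and after probing.

| Domain | $p$ | $q$ | Optimality of $q$ |
|---|---|---|---|
| $\mu_1\ge\mu_2\ge0$ | $p_1$ | $2\mu_1$ | always, as is every $q_j$ |
| $\mu_2>\mu_1\ge0$ | $p_2$ | $2\mu_2$ | always, as is every $q_j$ |
| $\mu_2<0$, GD case | $p_3$ | $2\mu_1+\mu_2(1-\mu_1/L_2)$ | if $\mu_2=-\mu_1$ |
| $\mu_2<0$, any $f_1$ | $p_3$ | $2\mu_1+\mu_2$ | if $\mu_2=-\mu_1$ and $L_2=\infty$ |

The step left out of $\Delta_N$ decreases $F$ by at least $\frac{\mu_1+\mu_2}2\|\hat r\|^2$. Adding it gives (1) for the new output, with $q_j$ in place of $p$, or with $q$ in expectation. For $j=0$ this recovers regimes $p_1$ and $p_2$.

The value $2\mu_1$ is the coefficient of [10] at $L_2=\mu_1$, where $F$ is convex. In the first row of the table, one random probe therefore removes the whole cost of nonconvexity, even for nonsmooth functions. For $\mu_2=0$ and $L_2=\infty$, it improves the bound as much as doubling $N$.

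For $\mu_2<0$, the value $p_3$ is the exact leading coefficient of the best GD iterate [9, Theorem 2.4]. We have $q>p_3$ in the GD case, and for general $f_1$ whenever $L_2>\frac54\mu_1$. As $\mu_2\downarrow-\mu_1$, the coefficient $p_3$ tends to zero, while $q\ge\mu_1$.

### 2.1 Lemmas for the rates

By time reversal we may assume $\mu_1\ge\mu_2$. This section uses neither the lower bound on $F$ nor which of the two functions is real-valued. Dividing both functions by $\mu_1$, we also assume $\mu_1=1$. Put
$$M:=1-\mu_2,\quad m:=L_2-1,\quad S:=M+m,\quad H:=M-\frac{M^2}{S},\quad\theta:=1-\alpha.$$
Then $H=2-p_1\le M$. For a parameter $t$, write $s:=1-t$ and $c:=t+\mu_2s=\mu_2+Mt$. Note that $c\ge0$ for $t\ge\alpha$, strictly so for $t>\alpha$.

Fix $k$ and $u$ as in Algorithm 1. A pair at $(u,t)$ has the form $x=u+sr$, $z=u-tr$. One exists for every $t\in[\alpha,\beta]$:

- At $t=\alpha$ we take $(x^k,x^{k+1})$.
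- For $\alpha<t<1$, the sum rule shows that the pairs correspond to the minimizers of
$$r\mapsto tf_2(u+sr)+sf_1(u-tr).$$
This function is $tsc$-strongly convex, so there is exactly one.
- At $t=1$ we take a DCA step from $u$. Then $\Psi_1=F(u)$.
- In the GD case, $F\in\mathcal F_{-m,M}$ and $r=\nabla F(x)$. For $1\le t\le\beta$, the point $x$ is $\operatorname{prox}_{(t-1)F}(u)$, which is well defined because $(t-1)m<1$.

We denote the gradient mapping of this pair by $r_t$.

**Lemma 1 (Decrease along the curve).** *The function $\Psi$ is nonincreasing on $[\alpha,\beta]$. For $\alpha\le t<t'\le\beta$ and $\ell:=t'-t$,*
$$2(\Psi_t-\Psi_{t'})\ge\ell(1-M\ell)\min\{\|r_t\|^2,\|r_{t'}\|^2\}.\tag{5}$$
*If $\mu_2\ge0$, then $M$ can be replaced by $H$ in (5). In all cases,*
$$2(\Psi_\alpha-\Psi_\beta)\ge\int_\alpha^\beta\|r_t\|^2\,dt.\tag{6}$$

*Proof.* Primes mark the quantities at $t'$. Translate so that $u=0$. Adding a common affine function to $f_1$ and $f_2$ changes neither the points of a pair nor $\Psi$. We may therefore assume that $g=z$ and $f_1=\frac12\|\cdot\|^2+h$, where $h$ is convex and $h\ge h(z)=0$. In the GD case $h\equiv0$. Then
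$$\Psi_t=-f_2(x)-\tfrac{ts}2\|r\|^2+\tfrac{h(0)}t,\qquad \Psi_{t'}=-f_2(x')-\tfrac{t's'}2\|r'\|^2+\tfrac{h(0)-s'h(z')}{t'}.$$
If $t=0$, then $h(0)=0$ and the term $h(0)/t$ is absent. The terms involving $h$ contribute nonnegatively to $\Psi_t-\Psi_{t'}$, since $s'\ge0$ outside the GD case.

Apply (2) to $f_2$ with $a=x=sr$, $b=x'=s'r'$ and $g_a=-tr$. With $W:=g-g'-\mu_2(x-x')$, we get
$$\begin{aligned}2(\Psi_t-\Psi_{t'})&\ge sc\|r\|^2+s'c'\|r'\|^2-2s'c\langle r,r'\rangle+\tfrac{\|W\|^2}S\\&=\ell\big(c\|r\|^2+Ms'\|r'\|^2\big)+s'c\|r-r'\|^2+\tfrac{\|W\|^2}S.\end{aligned}\tag{7}$$
If $t'\le1$, every term is nonnegative and $c+Ms'=1-M\ell$. This proves (5) for $t'\le1$.

The remaining cases use the last square. Write $g'=z'+e$ with $e\in\partial h(z')$. Then $W=w-e$, where $w:=c'r'-cr$ satisfies
$$\|w\|^2=cc'\|r-r'\|^2+M\ell\big(c'\|r'\|^2-c\|r\|^2\big).\tag{8}$$

Suppose $\mu_2\ge0$, and let $v:=M(z-z')$. Then $\langle e,v\rangle\le0$ and $w-v=\mu_2(r'-r)$. Hence
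$$\|W\|^2\ge2\langle W,v\rangle-\|v\|^2\ge2\langle w,v\rangle-\|v\|^2=\|w\|^2-\mu_2^2\|r-r'\|^2.$$
Since $cc'\ge\mu_2^2$, relations (7) and (8) give
$$2(\Psi_t-\Psi_{t'})\ge\ell\Big[c\big(1-\tfrac MS\big)\|r\|^2+M\big(s'+\tfrac{c'}S\big)\|r'\|^2\Big].\tag{9}$$
The two weights are nonnegative and sum to $1-H\ell$, as claimed.

In the GD case $W=w$. Then (7) and (8) give (9) with the additional term $c(s'+c'/S)\|r-r'\|^2$ on the right. As $s'+c'/S=(1+ms')/S>0$ for $t'\le\beta$, inequality (5) follows there too.

In each case the right-hand side is nonnegative, so $\Psi$ is nonincreasing. The terms in $\|r-r'\|^2$ also show that $r_t$ is continuous at every interior point where $\Psi$ is continuous, hence outside a countable set. Summing (5) over uniform partitions of $[\alpha,\beta]$ and applying Fatou's lemma as the mesh tends to zero gives (6). ∎

**Lemma 2 (Endpoints).** *We have*
$$\Psi_\alpha-\Psi_\beta\le\theta\Big[\Delta F(x^k)-\tfrac{1+\min\{\mu_2,0\}}2\|\Delta x^k\|^2\Big].$$

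*Proof.* If $\mu_2\ge0$, strong convexity of $f_1$ gives $\Psi_0\le F(x^k)-\frac12\|\Delta x^k\|^2$, while $\Psi_1=F(x^{k+1})$.

Now let $\mu_2<0$, so that $\theta=1/M$ and $\alpha=-\mu_2\theta$. If $\beta=1$, then
$$\Psi_\alpha-\Psi_1=\tfrac\theta\alpha\big[f_1(u)-f_1(x^{k+1})\big]+f_2(u)-f_2(x^k).$$
The claim follows from $\theta+\mu_2\alpha=1+\mu_2$ and the inequalities
$$f_i(u)\le\alpha f_i(x^k)+\theta f_i(x^{k+1})-\tfrac{\mu_i\alpha\theta}2\|\Delta x^k\|^2,\qquad i=1,2.\tag{10}$$

In the GD case, $\Psi_t=F(x)-\frac s2\|r\|^2$. Let $\tau:=\beta-1=\alpha/(1+m)$, and let $x=u-\tau r$ be the point at $t=\beta$. Then
$$x^k-x=\tau r+\theta\Delta x^k,\qquad x^{k+1}-x=\tau r-\alpha\Delta x^k,\qquad\nabla F(x^k)=\Delta x^k.$$
Apply (2) to $-F\in\mathcal F_{-M,m}$ with $a=x$. Take $b=x^k$ with weight $\alpha$, and $b=x^{k+1}$ with weight $\theta$, dropping the last square in the second inequality. The sum is
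$$\alpha F(x^k)+\theta F(x^{k+1})\le F(x)+\Big(\tau+\tfrac{M\tau^2}2-\tfrac{\alpha(1+M\tau)^2}{2S}\Big)\|r\|^2+\tfrac\alpha2\|\Delta x^k\|^2.$$
Since $\alpha(1+M\tau)=\tau S$, the right-hand side equals $\Psi_\beta+\frac\alpha2\|\Delta x^k\|^2$. We conclude using $\Psi_\alpha=F(x^k)-\frac\theta2\|\Delta x^k\|^2$ and $\theta-\alpha=\theta(1+\mu_2)$. ∎

### 2.2 Proof of Theorem 1

The choice of $k$ gives $\Delta F(x^k)\le\Delta_N/N$. By Lemmas 1 and 2,
$$2\Delta F(x^k)\ge\big(1+\min\{\mu_2,0\}\big)\|\Delta x^k\|^2+\frac1\theta\int_\alpha^\beta\|r_t\|^2\,dt.$$
The ratio $(\beta-\alpha)/\theta$ is $1-\mu_2/L_2$ in the GD case with $\mu_2<0$, and is $1$ otherwise. The right-hand side is therefore at least $q\,\mathbb E\|\hat r\|^2$, which proves (3).

After $j$ bisections, the remaining interval $[t,t']$ has length $\ell=2^{-j}$. Both of its endpoint pairs have been seen, so
$$\ell(1-H\ell)\|\hat r\|^2\le2(\Psi_t-\Psi_{t'})\le2\ell(\Psi_0-\Psi_1)\le\ell\big(2\Delta F(x^k)-\|\hat r\|^2\big).$$
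This is (4), because $q_j=2-2^{-j}H$. ∎

## 3 Tightness for any number of iterations

The lower bounds below apply to all rules, wherever they place their probes.

### 3.1 Two convex functions

**Theorem 2.** *Fix curvatures as in Assumption 1 with $\mu_2\ge0$, and fix $N\ge1$ and $j\ge0$. For every deterministic rule making at most $j$ probes, there is a one-dimensional instance with $\Delta_N>0$ on which (4) is an equality. Moreover, no rule guarantees (3) with a coefficient larger than $q$, whatever its number of probes.*

*Proof.* Suppose $1=\mu_1\ge\mu_2$. We construct
$$f_1(x)=\tfrac12x^2,\qquad f_2(x)=\tfrac12x^2-x+G(x),\qquad G\in\mathcal F_{-M,m},$$
so that $F(x)=x-G(x)$. We maintain a finite set of *nodes*, at which the value of $G$ is fixed and $0\in\partial G$. At a node $x$, the couple $(x,x-1)$ is a pair with $r=1$.

Say that a gap $[y_0,y_1]$ between consecutive nodes has *load* $a$ if
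$$G(y_1)-G(y_0)=\tfrac a2(y_1-y_0)^2.$$
Any loads in $[0,H]$ can be realized. Take $G$ constant outside the extreme nodes, and on each open gap take
$$G'(y)=\tfrac aH\min\{m(y-y_0),\,M(y_1-y)\},$$
with $G'=0$ if $H=0$. The minimum is a tent of height $H(y_1-y_0)$, so $G'$ has the required integral and $G\in\mathcal F_{-M,m}$. This also holds for $m=\infty$.

Start with the nodes $x^k=-k$ for $0\le k\le N+1$, with $G(0)=0$ and all loads equal to $2^{-j}H$. These nodes form a DCA run with $\Delta F(x^k)=q_j/2$.

Answer a probe at $(u,t)$ by making $u+1-t$ a node. If it lies outside the extreme nodes, give the new gap load zero. If it splits a gap of load $a$ into lengths $\ell_1$ and $\ell_2$, give both parts the load
$$a\,\frac{(\ell_1+\ell_2)^2}{\ell_1^2+\ell_2^2}\le2a.$$
This preserves all earlier answers. After $j$ probes every load is still at most $H$, so a single function $G$ realizes all the answers. Every pair seen has $r=1$, and (4) is an equality.

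To make $F$ bounded below, add $\frac\kappa2\max\{b-x,0\}^2$ to $f_1$, where $0<\kappa<L_1-1$ and $b$ lies to the left of all points seen.

For the second claim, set all loads to zero, so that $\Delta_N=N$. As $b\to-\infty$, the probability that a given rule sees the modification tends to zero. Thus $\liminf\mathbb E\|\hat r\|^2\ge1$, and no coefficient above $2$ is possible.

If $\mu_2>\mu_1$, exchange the two functions and reverse the run. The final modification is still made to $f_1$, now on the right, which is possible because $L_1>\mu_2$. ∎

### 3.2 A weakly convex second function

When $\mu_2<0$, the iterates can zigzag, as in the planar worst cases of [9]. We make them zigzag across a winding valley that contains no small gradient.

**Theorem 3.** *Fix curvatures as in Assumption 1 with $\mu_2<0$, and fix $N\ge1$. Suppose a rule guarantees (3) with coefficient $q'>0$ on all planar instances with $f_1=\frac{\mu_1}2\|\cdot\|^2$. Then $q'<2\mu_1$. If $\mu_2=-\mu_1$, then $q'\le\mu_1(1+\mu_1/L_2)$.*

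*Proof.* Normalize $\mu_1=1$. It suffices to treat finite $L_2$, since the classes grow with $L_2$. Let $\omega>0$, and let $\lambda,\xi:\mathbb R\to\mathbb R$ have bounded Lipschitz derivatives, with $\lambda'>0$ and
$$|\lambda''|+\omega|\xi''|\le H\quad\text{almost everywhere}.\tag{11}$$
Define
$$\Phi(a,b):=-\lambda(a)+\omega|b-\xi(a)|,\qquad F(x):=\min_v\big\{\Phi(v)+\tfrac M2\|x-v\|^2\big\}.$$
The function $\Phi$ is a maximum of two functions with curvature at least $-H$. Hence
$$\tfrac M2\|x\|^2-F(x)=\big(\Phi+\tfrac M2\|\cdot\|^2\big)^*(Mx)$$
is convex with curvature at most $M^2/(M-H)=S$. It follows that $f_2:=f_1-F\in\mathcal F_{\mu_2,L_2}$. Moreover, $\nabla F(x)=r$ if and only if $r\in\partial\Phi(x-\theta r)$.

Every subgradient of $\Phi$ has the form $(-\lambda'-\nu\xi',\nu)$ with $|\nu|\le\omega$, and all such $\nu$ occur on the curve $b=\xi(a)$. Its inner product with $(1,\xi')$ is $-\lambda'$. Therefore
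$$\inf_x\|\nabla F(x)\|\ge\inf_a\frac{\lambda'(a)}{\sqrt{1+\xi'(a)^2}}.\tag{12}$$

For $\sigma>0$ and $0<\rho\le\omega$, put
$$v^k=(k\sigma,\xi(k\sigma)),\qquad r^k=-(\sigma,(-1)^k\rho),\qquad x^k=v^k+\theta r^k.$$
Then $\nabla F(x^k)=r^k$ and $x^{k+1}=x^k-r^k$, provided that for all $k$
$$\lambda'(k\sigma)-(-1)^k\rho\,\xi'(k\sigma)=\sigma,\qquad \xi((k+1)\sigma)-\xi(k\sigma)=(-1)^k(\alpha-\theta)\rho.\tag{13}$$
In that case $\Delta F(x^k)=\lambda((k+1)\sigma)-\lambda(k\sigma)$.

*Case $\mu_2=-1$.* Here $\alpha=\theta$. Take $\lambda(a)=a$, $\rho=\omega$, $\sigma=2/(2+H)$ and
$$\xi(a)=(-1)^k\tfrac H{2\omega}(a-k\sigma)\big((k+1)\sigma-a\big)\quad\text{on }[k\sigma,(k+1)\sigma],\ k\in\mathbb Z.$$
Conditions (11) and (13) hold, and $2\Delta F(x^k)=2\sigma=1+1/L_2$. The right-hand side of (12) tends to $1$ as $\omega\to\infty$.

*Case $-1<\mu_2<0$.* Since $|\alpha-\theta|<1$, there is a smooth function $\zeta$ with
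$$|\zeta|\le1,\qquad\zeta(0)=1,\qquad\zeta(a+1)=-\zeta(a),\qquad\int_0^1\zeta=\alpha-\theta.$$
Take $\omega=1$, $\sigma=\sqrt{1-\rho^2}$, $\xi'(a)=\frac\rho\sigma\zeta(a/\sigma)$ and $\lambda'=\sqrt{1+\xi'^2}$. Then (13) holds, and (11) holds for small $\rho$. The right-hand side of (12) equals $1$. We also have $\lambda'\le1/\sigma$, strictly on part of each interval $[k\sigma,(k+1)\sigma]$. Hence $\Delta F(x^k)<1$.

Finally, replace $\Phi$ by $\max\{\Phi,-R\}$. This preserves the curvature bounds and makes $F$ bounded below. It leaves $F$ unchanged on a ball whose radius tends to infinity with $R$. The gradients are bounded uniformly in $R$, so each probe involves only a bounded set. The rule therefore sees the change with probability tending to zero. Substituting (12) and the values of $\Delta F(x^k)$ into (3) proves both claims. ∎

## 4 Rates for proximal gradient descent with ordinary steps

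A probe involves both functions and may cost more than a DCA step. When $f_2$ is smooth, ordinary steps suffice.

**Proposition 1.** *Let Assumption 1 hold with $\mu_1\ge\mu_2$ and $L_2<\infty$, and let $0<q'<q$. There is a deterministic rule that makes at most $C(1+\log N)$ ordinary DCA steps after the run and achieves*
$$\tfrac12\|\hat r\|^2\le\frac{F(x^0)-F_{lo}}{q'N}.$$
*The constant $C$ depends only on $q'$, $\mu_1$, $\mu_2$ and $L_2$.*

*Proof.* Normalize $\mu_1=1$, put $\Delta:=F(x^0)-F_{lo}$, and fix $q'<q''<q$. Divide $[\alpha,\beta]$ into $K$ equal cells. Sum (5) over the inner cells and use the monotonicity of $\Psi$ and Lemma 2. For $K$ large, independently of $N$, this gives $\frac12\|r\|^2\le\Delta/(q''N)$ either for $r=\Delta x^k$ or for $r=r_t$ at an interior grid point. It remains to approximate these $K-1$ pairs.

The DCA map $T:=\nabla f_1^*\circ\nabla f_2$ is Lipschitz. For a grid point $t$ with pair $(x_t,z_t)$ and subgradient $g_t$, start from $x^k$ and iterate
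$$x\leftarrow x-\eta E(x),\qquad E(x):=tx+sT(x)-u.$$
Write $\delta x=x-x_t$, $\delta z=T(x)-z_t$ and $\delta g=\nabla f_2(x)-g_t$. For $t<1$, define
$$V(x):=f_2(x)-f_2(x_t)-\langle g_t,\delta x\rangle+\tfrac ts\|\delta x\|^2.$$
This function is smooth and strongly convex, since $\mu_2+2t/s>0$, and its minimum is $V(x_t)=0$. From $\langle\delta g,\delta x\rangle\ge\mu_2\|\delta x\|^2$ and $\langle\delta g,\delta z\rangle\ge\|\delta z\|^2$, we get
$$\langle\nabla V,E\rangle\ge t\big(\mu_2+\tfrac{2t}s\big)\|\delta x\|^2+2t\langle\delta x,\delta z\rangle+s\|\delta z\|^2\ge\tfrac{tc}s\|\delta x\|^2.$$
For $t\ge1$, which occurs only in the GD case, take $V=\frac12\|\delta x\|^2$. Then $\langle\nabla V,E\rangle\ge(1-(t-1)m)\|\delta x\|^2$.

In both cases $\|E\|=O(\|\delta x\|)$, so $V$ decreases geometrically for a small fixed $\eta$. The same inequalities give $\|\delta x\|=O(\|E\|)$, and initially $E(x^k)=(t-\alpha)\Delta x^k$. By Lemma 1 and strong convexity of $f_1$, as in (10),
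$$F_{lo}\le\Psi_1\le\Psi_\alpha\le F(x^k)-\tfrac\theta2\|\Delta x^k\|^2.$$
Since $F(x^k)\le F(x^0)$, the initial error is $O(\sqrt\Delta)$. For any fixed $\varepsilon>0$, we thus obtain each $r_t$ within $\varepsilon\sqrt{\Delta/N}$ after $O(1+\log N)$ steps. Taking $\varepsilon$ small completes the proof. ∎

Now let $F=\varphi+h$ be bounded below, with $\nabla\varphi$ being $L$-Lipschitz and $h$ proper, closed and convex. PGD with stepsize $\gamma$ is DCA for $f_1=h+\frac1{2\gamma}\|\cdot\|^2$ and $f_2=\frac1{2\gamma}\|\cdot\|^2-\varphi$ [10, Section 4]. The curvatures are $\mu_1=\gamma^{-1}$, $\mu_2=\gamma^{-1}-L$ and $L_2=\gamma^{-1}+L$.

**Corollary 1.** *Using objective values and $N+O(1+\log N)$ proximal gradient steps, one can deterministically find a point whose gradient mapping satisfies*
$$\|\hat r/\gamma\|^2\le\frac{c\,L\,(F(x^0)-F_{lo})}N.$$
*With $\gamma=\frac3{2L}$, this holds for every fixed $c>\frac89$. With $h=0$ and $\gamma=\frac2L$, it holds for every fixed $c>\frac34$, and $\hat r/\gamma$ is the gradient of $F$ at that point.*

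*Proof.* Proposition 1 allows every $c>2/(\gamma^2qL)$. Table 1 gives $q=L$ in the first case and $q=2L/3$ in the second. ∎

For the best iterate, no constant stepsize gives a leading constant below $3\sqrt3/4\approx1.30$, even when $h=0$ [1, 9]. We know of no smaller published leading constant for this class. Corollary 1 improves it by a factor approaching $\sqrt3$, using a stepsize at which GD itself may cycle.

**Remark 1 (One extra gradient).** For $h=0$ and $\gamma=1/L$, a single ordinary step already raises the coefficient from $q_0=\frac32L$ to $q_1=\frac74L$. Normalize $L=1$ and $x^{k+1}=0$, so that $f_2\in\mathcal F_{0,2}$ and $\nabla f_2(x^k)=0$. Evaluate $r=\nabla F(y)$ at $y=\frac12\Delta x^{k+1}$. Adding (2) for $f_2$ at $(a,b)=(x^k,y)$ and at $(a,b)=(y,0)$ gives
$$\Delta F(x^k)\ge\tfrac12\|\Delta x^k\|^2+\tfrac14\|r\|^2+\tfrac18\|\Delta x^{k+1}\|^2+\tfrac14\|r-\Delta x^{k+1}\|^2.$$

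## 5 Conclusion

A few queries inside one step of a DCA run improve the leading coefficient of its rate. For two convex functions, the optimal coefficient with $j$ deterministic probes is exactly $q-2^{-j}(q-p)$, where $q=2\max\{\mu_1,\mu_2\}$, and one random probe attains $q$. This optimality is among rules applied to a DCA run and relative to its observed decrease. It is not a lower bound for arbitrary algorithms.

For $-\mu_1<\mu_2<0$, the optimal coefficient lies in $[2\mu_1+\mu_2,\,2\mu_1)$. Its exact value remains open, as does the boundary case $\mu_2=-\mu_1$ for general $f_1$ and finite $L_2$.
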